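\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newcommand{\A}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\hth}{\hat\theta_{\alpha,n}}
\newcommand{\ths}{\theta^*_\alpha}

\title{A Short Proof of the Limit Theorems for Robust Estimation\\ in Stochastic Frontier Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study gives a short proof of the result of Song, Oh and Kang [arXiv:1507.07902] that the minimum density power divergence estimator for stochastic frontier models is strongly consistent and asymptotically normal. The limit theorems are deduced directly from the ordinary strong law and the central limit theorem. Their regularity conditions are verified for the truncated-normal and exponential models together, by one use of Jensen's inequality and without calculating any derivative of the model densities. We also show that one of the original assumptions follows from the others and that the Hessian of the objective function need not be continuous.
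\end{abstract}

\noindent{\bf Keywords} Stochastic frontier model; density power divergence; strong consistency; asymptotic normality

\section{Introduction}
Stochastic frontier (SF) models measure how far a producer falls below the output attainable from its inputs. They go back to Aigner et al. (1977) and Meeusen and van den Broeck (1977), who wrote the regression error as a noise term minus a nonnegative inefficiency. Stevenson (1980) considered truncated-normal inefficiency, and Greene (1990) studied the gamma model.

The usual maximum likelihood (ML) estimators of these models are sensitive to outliers. One remedy is to change the model. For example, Wheat et al. (2019) used Student's $t$ noise, and Stead et al. (2023) gave conditions on the two error components under which the ML estimator is robust. Another is to change the objective function. Song, Oh and Kang (2017) (henceforth, SOK) took this route with the minimum density power divergence (MDPD) estimator of Basu et al. (1998). Their main result is that the estimator is strongly consistent and asymptotically normal, even when the error distributions are misspecified.

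The proof of SOK rests on uniform laws of large numbers for the objective function and its Hessian. To apply it to particular SF models, they differentiate closed-form densities twice and estimate the resulting terms through the Mills ratio. The aim of this study is to obtain the same results without these steps. The main idea is to leave the density $k$ of the composed error as an integral over the inefficiency. The integrand is the exponential of a polynomial, and Jensen's inequality then shows that every positive power of $k$ has bounded derivatives of all orders. The regularity conditions follow by the chain rule.

Section 2 defines the estimator and states the results. Section 3 compares the argument with earlier ones and identifies the ideas it borrows. Section 4 concludes, and the Appendix contains all proofs. References to numbered results and proofs of SOK are to the 2015 arXiv version.

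\section{Robust estimation in SF models}
This section recalls the framework of SOK. The assumptions, Theorems 2.1 and 2.2, and Propositions 2.1 and 2.2 carry the same numbers as in their paper.

\subsection{The model and the MDPD estimator}
Let $(X_i,Y_i)\in\R^p\times\R$, $i\geq1$, be independent copies of $(X,Y)$, where
\[ Y=g(X,\beta)+V-U. \]
Here $g$ is the frontier function, $\beta\in\R^q$, and the noise $V$ is independent of the inefficiency $U\geq0$. One fits pseudo densities $h_U(\cdot;\eta)$ and $h_V(\cdot;\eta)$, which need not include the true ones. For $\theta=(\beta,\eta)\in\Theta\subset\R^m$, the pseudo conditional density is $f_\theta(y|x)=k(y-g(x,\beta),\eta)$, where
\begin{equation}\label{conv}
k(\ep,\eta)=\int_0^\infty h(u,\ep,\eta)\,du,\qquad h(u,\ep,\eta)=h_U(u;\eta)\,h_V(u+\ep;\eta).
\end{equation}
SOK examine two cases. In both, $h_V$ is the $N(0,\sigma_v^2)$ density and $\Theta\subset\R^q\times\Lambda$.
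\begin{itemize}
\item Case [NT]: $h_U$ is the density of $N(\mu,\sigma_u^2)$ truncated to $(0,\infty)$, and $\eta=(\mu,\sigma_u,\sigma_v)\in\Lambda=\R\times(0,\infty)^2$. Fixing $\mu=0$ gives the half-normal model, for which the proofs are identical.
\item Case [NE]: $h_U(u;\eta)=\sigma_u^{-1}e^{-u/\sigma_u}$, and $\eta=(\sigma_u,\sigma_v)\in\Lambda=(0,\infty)^2$.
\end{itemize}

For $\A>0$, put
\begin{equation}\label{H}
H_\A(x,y;\theta)=\int f_\theta^{1+\A}(z|x)\,dz-\Big(1+\frac1\A\Big)f_\theta^\A(y|x).
\end{equation}
The MDPD estimator $\hth$ is any measurable minimizer of $n^{-1}\sum_{i=1}^nH_\A(X_i,Y_i;\theta)$ over $\Theta$. Its target $\ths$ minimizes $\E H_\A(X,Y;\theta)$. Up to a term free of $\theta$, this expectation is the mean density power divergence between the true conditional density and $f_\theta(\cdot|X)$.\\

\noindent{\bf Remark 1.} We keep two conventions of SOK. First, the minimizer $\ths$ is unique, as they assume when defining the MDPD functional. Second, $k$ is continuous. They use this tacitly when they infer the continuity of $H_\A$ in $\theta$ from that of $g$, and we use it for that purpose only. It is automatic under [NT] and [NE].

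\subsection{Consistency and asymptotic normality}
The two theorems below apply to general pseudo densities. Consistency uses four conditions.
\begin{enumerate}
\item[\bf A1.] $\Theta$ is compact and contains $\ths$.
\item[\bf A2.] The $X_i$ are i.i.d., have a density, and are independent of $\{U_i\}$ and $\{V_i\}$.
\item[\bf A3.] For every $x$, the map $\beta\mapsto g(x,\beta)$ is continuous.
\item[\bf A4.] There is a constant $C$ with $f_\theta(y|x)\leq C$ for all $x$, $y$ and $\theta\in\Theta$.
\end{enumerate}
\begin{thm}\label{T1}
Let $\A>0$. Under {\bf A1}--{\bf A4}, $\hth\to\ths$ almost surely.
\end{thm}

For the limiting distribution, $H_\A$ is twice differentiable in $\theta$, as the next conditions presuppose. We do not require its second derivative to be continuous. We write $\|\cdot\|$ for the Euclidean norm and its operator norm; the choice of norm does not affect any statement.
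\begin{enumerate}
\item[\bf A5.] $\ths$ is an interior point of $\Theta$.
\item[\bf A6.] $K_\A:=\E\big[\pa_\theta H_\A(X,Y;\ths)\,\pa_{\theta^T}H_\A(X,Y;\ths)\big]$ is finite.
\item[\bf A7.] $L:=\sup_{\theta\in\Theta}\|\pa^2_{\theta\theta^T}H_\A(X,Y;\theta)\|$ is integrable.
\item[\bf A8.] $J_\A:=\E\big[\pa^2_{\theta\theta^T}H_\A(X,Y;\ths)\big]$ is a positive definite matrix.
\end{enumerate}
\begin{thm}\label{T2}
Let $\A>0$. Under {\bf A1}--{\bf A8},
\[ \sqrt n(\hth-\ths)\ \stackrel{d}{\longrightarrow}\ N(0,J_\A^{-1}K_\A J_\A^{-1}). \]
\end{thm}

For the two SF models, {\bf A4}, {\bf A6} and {\bf A7} reduce to moment conditions on the frontier.
\begin{prop}\label{P1}
Consider [NT] or [NE], with $\Theta$ compact and $\A>0$. Then {\bf A4} holds. If $g(x,\cdot)$ is twice differentiable for every $x$ and
\[ \E\sup_{\theta\in\Theta}\|\pa_\beta g(X,\beta)\,\pa_{\beta^T}g(X,\beta)\|<\infty,\qquad
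\E\sup_{\theta\in\Theta}\|\pa^2_{\beta\beta^T}g(X,\beta)\|<\infty, \]
then {\bf A6} and {\bf A7} hold as well.
\end{prop}

\subsection{The bound on the influence function}
SOK identify the influence function at $(x,y)$ as $-J_\A^{-1}\pa_\theta H_\A(x,y;\ths)$. Its boundedness in $y$ comes from the following estimate, which we obtain together with Proposition \ref{P1}.
\begin{prop}\label{P2}
Consider [NT] or [NE], with $\Theta$ compact and $\A>0$. If $g(x,\cdot)$ is differentiable for every $x$, there is a constant $C'$ such that, for all $x$, $y$ and $\theta\in\Theta$,
\[ \|\pa_\theta H_\A(x,y;\theta)\|\leq C'\big(1+\|\pa_\beta g(x,\beta)\|\big). \]
\end{prop}

\subsection{A redundant assumption}
The next result is not needed for those above. It shows that {\bf A6} can be deleted from Theorem \ref{T2}, whatever the pseudo densities are.
\begin{prop}\label{P3}
For $\A>0$, assumptions {\bf A4}, {\bf A5} and {\bf A7} imply {\bf A6}.
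\end{prop}

\section{Comparison with earlier proofs}
This section takes the three parts of the argument in turn.

For consistency, SOK quote a uniform strong law. We use the ordinary strong law for infima over balls. This device is due to Wald (1949), and arguing through limit points is familiar from the epi-convergence approach of Hess (1996). Chafa\"{\i} and Concordet (2007) gave another elementary treatment. Our proof of Theorem \ref{T1} is a condensed form of this classical method, and we claim no new idea in it.

For normality, SOK expand the gradient with a Hessian at a random intermediate point. They control that Hessian by their Lemma 6.1, which adapts an argument of Ling and McAleer (2010) and presupposes continuity of the Hessian. They also differentiate under the expectation to center the score. The standard general theorems are no cheaper. The conditions of Basu et al. (1998) involve third derivatives. Newey and McFadden (1994, Theorem 3.1) and Fasano et al. (2012, Theorem 4) require a continuous Hessian. Van der Vaart (1998, Theorem 5.23) avoids this, but uses maximal inequalities for empirical processes.

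Here the Hessian is averaged only at the fixed point $\ths$, and the remainder is bounded by a scalar random variable with small mean. The score is centered as a consequence of the expansion itself, so no auxiliary lemma or interchange of derivative and expectation is needed. Normalized remainders of this kind are familiar from Huber (1967) and Pollard (1985), and the final expansion has the form that Fasano et al. (2012) call weak differentiability.

The largest saving is in passing to the SF models, a step that every general theorem leaves to its user. The only earlier proof of this step known to us is that of SOK. It uses seven formulas for first derivatives, four more for second derivatives, a Mills ratio estimate (their Lemma 6.2) and term-by-term bounds (their Lemma 6.3). The remaining second derivatives and the bounds for [NE] are treated there by analogy. Lemma \ref{L1} below replaces all of this, and also justifies differentiation under the integral in (\ref{H}).

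That lemma starts from the missing-data identity of Fisher (1925) and Louis (1982). Combining this identity with Jensen's inequality is a standard way to bound moments of a score; see Bobkov (2019) for moment bounds for scores of sums. We use the inequality pointwise in the residual, where an arbitrarily high moment costs only one factor $1/k$. In the SF literature, the closest viewpoint is that of Stead et al. (2023), who also work with the separate error components, although for the ML estimator.

\section{Conclusion}
This study has reproved the limit theorems of SOK, together with their sufficient conditions and influence bound, using a single lemma. The lemma says that the MDPD loss is a smooth function of the residual and the error parameters, with bounded derivatives. Since its proof uses no closed form for the composed-error density, it also covers gamma inefficiency (Remark 2). As in SOK, uniqueness of $\ths$ and positive definiteness of $J_\A$ remain assumptions.

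\section{Appendix}
Write $H(\theta)=H_\A(X,Y;\theta)$. For any function of $(X,Y)$, let $\E_n$ denote its average over the first $n$ observations. By {\bf A4}, $\int f_\theta^{1+\A}(z|x)\,dz\leq C^\A$, so
\begin{equation}\label{bdd}
|H(\theta)|\leq M:=(1+1/\A)\,C^\A .
\end{equation}

\noindent{\bf Proof of Theorem \ref{T1}}\\
By {\bf A3} and Remark 1, $f_\theta(y|x)$ is continuous in $\theta$. So is the integral in (\ref{H}), by Scheff\'e's lemma and the bound $|f_\theta^{1+\A}-f_{\theta'}^{1+\A}|\leq(1+\A)C^\A|f_\theta-f_{\theta'}|$. Thus $H$ is continuous.

For each open ball $B$ that meets $\Theta$ and has rational center and radius, put $H_B=\inf_{\theta\in B\cap\Theta}H(\theta)$. This variable is bounded, and it is measurable by continuity. With probability one, the strong law holds for $H(\ths)$ and for all of the countably many $H_B$. Fix such an outcome, and let $\theta'$ be a limit point of $(\hth)$. If $\theta'\in B$, then for infinitely many $n$,
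\[ \E_nH_B\leq\E_nH(\hth)\leq\E_nH(\ths). \]
Hence $\E H_B\leq\E H(\ths)$. Shrinking $B$ to $\theta'$ gives $\E H(\theta')\leq\E H(\ths)$ by bounded convergence, so $\theta'=\ths$. A sequence in a compact set with only one limit point converges to that point.\hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{T2}}\\
Put $\psi(\theta)=\pa_\theta H(\theta)$, $W=\pa^2_{\theta\theta^T}H(\ths)$, $S_n=\E_n\psi(\ths)$ and $t_n=\hth-\ths$. By {\bf A5}, a closed ball about $\ths$, of radius $\delta_0>0$ say, lies in the interior of $\Theta$. For rational $\delta\in(0,\delta_0]$, define
\[ R_\delta=\sup_{0<\|t\|\leq\delta}\frac{\|\psi(\ths+t)-\psi(\ths)-Wt\|}{\|t\|}, \]
which is measurable since $\psi$ is continuous. We have $R_\delta\leq2L$ by the mean value inequality, and $R_\delta\to0$ as $\delta\to0$ by the definition of the derivative $W$. Thus {\bf A7} and dominated convergence give $\E R_\delta\to0$.

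By Theorem \ref{T1}, almost surely $\|t_n\|\leq\delta$ for all large $n$. Then $\hth$ is an interior minimizer, so $\E_n\psi(\hth)=0$ and
\[ \|S_n+J_\A t_n\|\leq\big(\E_nR_\delta+\|\E_nW-J_\A\|\big)\,\|t_n\|. \]
By the strong law, the factor in parentheses tends to $\E R_\delta$. Since $\delta$ can be arbitrarily small,
\begin{equation}\label{lin}
S_n+J_\A t_n=o(\|t_n\|)\qquad\mbox{almost surely.}
\end{equation}

We use (\ref{lin}) twice. First, it shows that $S_n\to0$ almost surely, so $\E\psi(\ths)=0$ by the strong law. By {\bf A6} and the central limit theorem, $\sqrt nS_n\stackrel{d}{\to}N(0,K_\A)$. Second, with {\bf A8} it gives $\|t_n\|\leq2\|J_\A^{-1}\|\|S_n\|$ for large $n$, and therefore
\[ \sqrt n\,t_n=-J_\A^{-1}\sqrt nS_n+o\big(\|\sqrt nS_n\|\big)\qquad\mbox{almost surely.} \]
Slutsky's lemma completes the proof.\hfill$\Box$\\

Both Propositions \ref{P1} and \ref{P2} rest on the following lemma.

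\begin{lm}\label{L1}
Consider [NT] or [NE], and let $\A>0$. Then $H_\A(x,y;\theta)=\rho(y-g(x,\beta),\eta)$ for an infinitely differentiable function $\rho$ on $\R\times\Lambda$. For every compact $\Lambda_0\subset\Lambda$, the density $k$ and each partial derivative of $\rho$ are bounded on $\R\times\Lambda_0$.
\end{lm}
\begin{proof}
Let $D$ denote a partial derivative in $(\ep,\eta)$ of any order, including zero. The symbol $\les$ means inequality up to a constant factor independent of $u>0$, $\ep\in\R$ and $\eta\in\Lambda_0$.

In both models, $\log h$ is a polynomial in $(u,\ep)$ whose coefficients are smooth in $\eta$. So is $Dh/h$, by induction from $\pa(Qh)=(\pa Q+Q\,\pa\log h)h$. Since $\Lambda_0$ is compact, there is $c>0$ with $h_U(u;\eta)\les e^{-4cu}$ and $h_V(v;\eta)\les e^{-4c|v|}$. As $u+|\ep|\leq2(u+|u+\ep|)$, it follows that $h\les e^{-2c(u+|\ep|)}$. Half of this decay absorbs any polynomial, so for every $r\geq1$,
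\begin{equation}\label{env}
\Big|\frac{Dh}{h}\Big|^r h\ \les\ e^{-c(u+|\ep|)}.
\end{equation}

With $r=1$ and $\Lambda_0$ arbitrary, (\ref{env}) allows us to differentiate under the integral in (\ref{conv}) any number of times. It also gives $0<k\les e^{-c|\ep|}$. Now $h/k$ is a probability density in $u$, so Jensen's inequality and (\ref{env}) yield
\begin{equation}\label{key}
\Big|\frac{Dk}{k}\Big|^r=\Big|\int_0^\infty\frac{Dh}{h}\,\frac hk\,du\Big|^r
\leq\frac1k\int_0^\infty\Big|\frac{Dh}{h}\Big|^rh\,du\ \les\ \frac1k .
\end{equation}
For $s>0$, $D(k^s)$ is a finite linear combination of products $k^s\prod_{j=1}^l(D_jk/k)$, where the $D_j$ are partial derivatives. By (\ref{key}), each product is $\les k^{s-l/r}$. Choose $r$ so large that $l/r\leq s/2$. Since $k$ is bounded, we obtain
\begin{equation}\label{pow}
|D(k^s)|\ \les\ k^{s/2}\ \les\ e^{-cs|\ep|/2}.
\end{equation}

Finally, translating the variable of integration in (\ref{H}) gives the stated representation with
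\[ \rho(\ep,\eta)=\int k^{1+\A}(z,\eta)\,dz-\Big(1+\frac1\A\Big)k^\A(\ep,\eta). \]
By (\ref{pow}) with $s=1+\A$, the first term may be differentiated under the integral and has bounded derivatives. By (\ref{pow}) with $s=\A$, the second term has bounded derivatives too.
\end{proof}

\noindent{\bf Proof of Propositions \ref{P1} and \ref{P2}}\\
Apply Lemma \ref{L1} with $\Lambda_0$ the projection of $\Theta$ on the $\eta$ coordinates. The bound on $k$ gives {\bf A4}. The map $\theta\mapsto(y-g(x,\beta),\eta)$ has Jacobian of norm at most $1+\|\pa_\beta g\|$, and its only nonzero second derivatives are the entries of $-\pa^2_{\beta\beta^T}g$. By the chain rule, uniformly in $x$, $y$ and $\theta\in\Theta$,
\[ \|\pa_\theta H_\A\|\les1+\|\pa_\beta g\|,\qquad
\|\pa^2_{\theta\theta^T}H_\A\|\les1+\|\pa_\beta g\|^2+\|\pa^2_{\beta\beta^T}g\|. \]
The first bound needs only one derivative of $g$ and is Proposition \ref{P2}. Since $\|\pa_\beta g\|^2=\|\pa_\beta g\,\pa_{\beta^T}g\|$, the two bounds give {\bf A6} and {\bf A7} under the moment conditions of Proposition \ref{P1}.\hfill$\Box$\\

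This completes the proof of the results of SOK. The two remaining items are supplements.\\

\noindent{\bf Proof of Proposition \ref{P3}}\\
We use the interpolation argument of Landau (1913), with $\psi$ and $\delta_0$ as above. On the ball of radius $\delta_0$ about $\ths$, the gradient $\psi$ is Lipschitz with constant $L$, which is almost surely finite. Thus, for a unit vector $v$ and $0<\tau\leq\delta_0$,
\[ |H(\ths+\tau v)-H(\ths)-\tau v^T\psi(\ths)|\leq L\tau^2/2. \]
By (\ref{bdd}), $\|\psi(\ths)\|\leq2M/\tau+L\tau/2$. Taking $\tau=\delta_0(1+L)^{-1/2}$ gives
\[ \|\psi(\ths)\|^2\leq(2M/\delta_0+\delta_0/2)^2(1+L), \]
and the right-hand side is integrable by {\bf A7}.\hfill$\Box$\\

\noindent{\bf Remark 2.} Lemma \ref{L1} and Propositions \ref{P1} and \ref{P2} also hold for normal noise and the gamma density $h_U(u;\eta)=u^{a-1}e^{-u/\sigma_u}/\{\Gamma(a)\sigma_u^a\}$, with $\eta=(a,\sigma_u,\sigma_v)\in(0,\infty)^3$. In this case $\log h$ and $Dh/h$ are polynomials in $(u,\log u,\ep)$. Hence (\ref{env}) holds with its right-hand side multiplied by $1+u^{b-1}$, where $0<b<\min_{\Lambda_0}a$. The new bound is still $e^{-c|\ep|}$ times an integrable function of $u$, which is all that the rest of the proof uses.

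\vspace{1cm}
\noindent{\bf References}
\begin{description}
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. {\it Journal of Econometrics}, {\bf 6}, 21-37.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika}, {\bf 85}, 549-559.
\item Bobkov, S. G. (2019). Moments of the scores. {\it IEEE Transactions on Information Theory}, {\bf 65}, 5294-5301.
\item Chafa\"{\i}, D. and Concordet, D. (2007). On the strong consistency of asymptotic M-estimators. {\it Journal of Statistical Planning and Inference}, {\bf 137}, 2774-2783.
\item Fasano, M. V., Maronna, R. A., Sued, M. and Yohai, V. J. (2012). Continuity and differentiability of regression M functionals. {\it Bernoulli}, {\bf 18}, 1284-1309.
\item Fisher, R. A. (1925). Theory of statistical estimation. {\it Proceedings of the Cambridge Philosophical Society}, {\bf 22}, 700-725.
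\item Greene, W. H. (1990). A gamma-distributed stochastic frontier model. {\it Journal of Econometrics}, {\bf 46}, 141-163.
\item Hess, C. (1996). Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. {\it Annals of Statistics}, {\bf 24}, 1298-1315.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. {\it Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, {\bf 1}, 221-233.
\item Landau, E. (1913). Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. {\it Proceedings of the London Mathematical Society (2)}, {\bf 13}, 43-49.
\item Ling, S. and McAleer, M. (2010). A general asymptotic theory for time-series models. {\it Statistica Neerlandica}, {\bf 64}, 97-111.
\item Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. {\it Journal of the Royal Statistical Society, Series B}, {\bf 44}, 226-233.
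\item Meeusen, W. and van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. {\it International Economic Review}, {\bf 18}, 435-444.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. {\it Handbook of Econometrics}, {\bf 4}, 2111-2245.
\item Pollard, D. (1985). New ways to prove central limit theorems. {\it Econometric Theory}, {\bf 1}, 295-313.
\item Song, J., Oh, D. and Kang, J. (2017). Robust estimation in stochastic frontier models. {\it Computational Statistics and Data Analysis}, {\bf 105}, 243-267. Preprint arXiv:1507.07902 (2015).
\item Stead, A. D., Wheat, P. and Greene, W. H. (2023). Robust maximum likelihood estimation of stochastic frontier models. {\it European Journal of Operational Research}, {\bf 309}, 188-201.
\item Stevenson, R. E. (1980). Likelihood functions for generalized stochastic frontier estimation. {\it Journal of Econometrics}, {\bf 13}, 57-66.
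\item Van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics}, {\bf 20}, 595-601.
\item Wheat, P., Stead, A. D. and Greene, W. H. (2019). Robust stochastic frontier analysis: a Student's $t$-half normal model with application to highway maintenance costs in England. {\it Journal of Productivity Analysis}, {\bf 51}, 21-38.
\end{description}
\end{document}
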